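# The price of plug-in inference in semi-supervised distribution learning

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that we have $n$ labelled observations, $m\ge n$ unlabelled ones, and a fixed, possibly wrong, model for the conditional distribution of the response. The mean of a function $\phi$ of the response can be estimated from the empirical distribution or from its bias-amended semi-supervised version. An estimator built for one bounded $\phi$ matches the better of the two, with an excess of $O(1/n)$ in $n$ times its mean squared error. We ask how small the excess can be when one distribution estimator must serve all $\phi$ with supremum norm and total variation at most one, under every joint law.

For every working model we prove lower and upper bounds in terms of its Kolmogorov widths $d_k$. They agree if $kd_k$ is bounded away from zero or is nonincreasing up to a constant factor. The minimax excess is then, up to an additive $1/n$, of order $\min\{n^{-2/3},\min_{k\ge1}(k/n+d_k^2)\}$. If all $|\phi|\le1$ must be served and $m/n\to\infty$, the minimax excess for a point predictor with infinite range tends to $2^{2/3}-1$.

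*Some key words*: Defensive forecasting; Kolmogorov width; Minimax lower bound; Model misspecification; Plug-in principle.

## 1. Introduction

An estimated distribution is useful because it can be computed once and then used for many parameters. Wen et al. (2025) developed this idea for semi-supervised data, consisting of independent pairs $(X_i,Y_i)$ $(i=1,\ldots,n)$ with law $P$ and further independent covariates $X_{n+1},\ldots,X_{n+m}$ with the same marginal law $P_X$. Given a working conditional distribution function $G(y\mid x)$, their bias-amended estimator of the distribution $F$ of $Y$ is

$$
\tilde F_{\rm basd}(y)=\frac1{n+m}\sum_{i=1}^{n+m}G(y\mid X_i)+\frac1n\sum_{i=1}^n\{1(Y_i\le y)-G(y\mid X_i)\}.\tag{1}
$$

Rao et al. (1990) studied a counterpart in survey sampling. Proposition 1 of Wen et al. (2025) shows that (1) improves on the empirical distribution $\hat F_{\rm ecdf}$ when $G$ is the true conditional law given some function of $X$. Their Corollary 1 then obtains parameter estimates by plugging in. For a general $G$, however, (1) may help for some parameters and harm for others.

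For a single parameter, the remedy is to tune the correction. Angelopoulos et al. (2023) estimated a scalar multiplier, Mani et al. (2025) computed the finite-sample cost of doing so, and van der Laan & van der Laan (2026) used isotonic calibration. Kim et al. (2024) and Xu et al. (2025) gave efficiency lower bounds for a specified parameter. Estimates tuned separately need not come from any one distribution, so these results do not say whether a distribution estimator can do as well.

Bickel & Ritov (2003) studied a related plug-in property for nonparametric function estimators. In forecasting, one prediction can be competitive under many losses (Chernov & Vovk, 2009; Gopalan et al., 2022; Liu et al., 2026). Those guarantees concern prediction loss and give no lower bound for estimating $F$.

This article quantifies the cost of plugging in for each given $G$. The lower bound covers all distribution estimators, biased or not. Under a regularity condition on $G$, it is attained in order by one of two unbiased estimators. The cost is governed by how well linear spaces approximate the class $\mathcal G=\{G(y\mid\cdot):y\in\mathbb R\}$. The bracketing entropy in Assumption 2 of Wen et al. (2025) is at most logarithmic for every $G$, yet the cost can exceed $1/n$ by a power of $n$.

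Throughout, $m\ge n\ge2$, $N=n+m$ and $\gamma=m/N$. We write $F\phi=\int\phi\,{\rm d}F$ and $G\phi(x)=\int\phi(y)\,G({\rm d}y\mid x)$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. The positive constants $c,C$ are universal, except in the examples.

## 2. Minimax excess risk of distribution estimators

### 2.1. *Excess risk and widths*

The model $G$ is nonrandom; it may, for instance, have been trained on external data. A *distribution estimator* is a finite signed measure $\hat F$ computed from the data and $G$, possibly with auxiliary randomization. Signed measures are allowed because (1) is one.

Let $\Phi$ be the class of functions $\phi:\mathbb R\to[-1,1]$ with total variation at most one. It contains all monotone functions into $[0,1]$. Define

$$
v_P(\phi,\psi)=(1-\gamma)\,{\rm var}\{\phi(Y)\}+\gamma\,{\rm var}\{\phi(Y)-G\psi(X)\}.
$$

Then $n\,{\rm var}(\hat F_{\rm ecdf}\phi)=v_P(\phi,0)$ and $n\,{\rm var}(\tilde F_{\rm basd}\phi)=v_P(\phi,\phi)$. The excess risk and its minimax value are

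$$
\mathcal E(\hat F;P,\phi)=nE(\hat F\phi-F\phi)^2-\min\{v_P(\phi,0),v_P(\phi,\phi)\},
$$

$$
R_{n,m}(G)=\inf_{\hat F}\sup_P\sup_{\phi\in\Phi}\mathcal E(\hat F;P,\phi),
$$

where $P$ ranges over all joint laws.

The Kolmogorov widths of the working model are

$$
d_k=\sup_{P_X}\ \inf_{\dim S\le k}\ \sup_y\ \inf_{f\in S}\|G(y\mid\cdot)-f\|_{L_2(P_X)},
$$

where $S$ ranges over linear subspaces of $L_2(P_X)$. They define two critical dimensions,

$$
k_n=\min\{k\ge1:d_k^2\le k/n\},\qquad
\bar k_n=\inf\{k\ge1:j^2d_j^2\le k^3/n\text{ for all }j\ge k\},
$$

with $\inf\emptyset=\infty$. Since $d_k$ is nonincreasing, $k_n/n\le\min_{k\ge1}(k/n+d_k^2)\le2k_n/n$.

### 2.2. *Theoretical analysis*

**Theorem 1.** *For every $G$ and all $m\ge n\ge2$,*

$$
R_{n,m}(G)+\frac1n\ \ge\ c\,\frac{\min(k_n,n^{1/3})}{n}.
$$

The bound does not involve $m$, so no amount of unlabelled data removes it. Its proof exploits the linearity of $\phi\mapsto\hat F\phi$. To match (1) for some functions, $\hat F$ must correct the empirical probabilities of many cells. The same corrections then add noise for other functions, for which $\hat F_{\rm ecdf}$ was already efficient.

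**Theorem 2.** *For every $G$ and all $m\ge n\ge2$, there are distribution estimators $\hat F_{\rm seq}$ and, if $\bar k_n<\infty$, $\hat F_{\rm lin}$ with the following property. For all $P$ and all $\phi,\psi\in\Phi$, both are unbiased for $F\phi$, and*

$$
n\,{\rm var}(\hat F_{\rm lin}\phi)\le v_P(\phi,\psi)+C\bar k_n/n,\tag{2}
$$

$$
n\,{\rm var}(\hat F_{\rm seq}\phi)\le v_P(\phi,\psi)+Cn^{-2/3}.\tag{3}
$$

*In particular, $R_{n,m}(G)\le C\min(\bar k_n,n^{1/3})/n$.*

The estimator $\hat F_{\rm lin}$ reweights the observed responses, using the covariates only. The estimator $\hat F_{\rm seq}$ is a version of (1) in which $G$ is replaced by a sequence of forecasts.

For comparison, the worst-case excess of (1) is bounded away from zero whenever $G$ depends on $x$, as is seen by taking $Y$ constant. Inequality (3) reduces it to $O(n^{-2/3})$ with no assumption relating $G$ to $P$.

**Corollary 1.** *Suppose that $\inf_kkd_k>0$, or that $jd_j\le Bkd_k$ for some $B\ge1$ and all $j\ge k\ge1$. Then, uniformly over $m\ge n\ge2$ and with constants depending on $G$,*

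$$
R_{n,m}(G)+\frac1n\ \asymp\ \min\Big\{n^{-2/3},\ \min_{k\ge1}\Big(\frac kn+d_k^2\Big)\Big\}.
$$

Indeed, the first condition gives $k_n^3\ge n\inf_k(kd_k)^2$, and the second gives $\bar k_n\le\lceil B^{2/3}k_n\rceil$.

*Remark* 1 (*Scope*). For irregular width sequences, Theorems 1 and 2 may leave a gap. The least favourable laws in Theorem 1 have discrete responses and are badly described by $G$, so the theorem measures the cost of protection against arbitrary misspecification. The estimators in Theorem 2 need not be monotone, and $\hat F_{\rm seq}$ is not computationally practical. We do not treat models $G$ fitted to the labelled sample.

### 2.3. *Smaller and larger families of parameters*

When the parameter is specified in advance, standard aggregation gives an excess of order $1/n$ for every working model.

**Proposition 1.** *For every $G$ and every measurable $\phi$ with $|\phi|\le1$, there is an unbiased estimator $T_\phi$ of $F\phi$ such that, for all $P$,*

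$$
n\,{\rm var}(T_\phi)\le\min\{v_P(\phi,0),v_P(\phi,\phi)\}+27/n.
$$

Thus, when $k_n\to\infty$, the larger excess in Theorem 1 comes from requiring all the estimates to arise from one distribution. By (3), this is a second-order cost for functions of bounded variation. Without the bound on variation it can be of first order.

**Theorem 3.** *Let $G(\cdot\mid x)$ be the point mass at $\mu(x)$, where $\mu$ takes infinitely many values. If $n\to\infty$ and $m/n\to\infty$, then*

$$
\inf_{\hat F}\sup_P\sup_{|\phi|\le1}\mathcal E(\hat F;P,\phi)\to2^{2/3}-1.
$$

*The limit is attained by $(1-\lambda)\hat F_{\rm ecdf}+\lambda\tilde F_{\rm basd}$ with $\lambda=2^{1/3}-1$.*

In this setting, no data-driven tuning improves asymptotically on the worst case of a fixed mixture.

## 3. Location models

Let $G(y\mid x)=G_0\{y-\mu(x)\}$ for an error distribution function $G_0$. The following rates hold as $n\to\infty$, uniformly over $m\ge n$.

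*Example* 1 (*Point predictions or unbounded locations*). Suppose that $G_0$ is a point mass and $\mu$ has infinite range, or that $G_0$ is arbitrary and $\mu$ is unbounded. Then $R_{n,m}(G)\asymp n^{-2/3}$. The second case includes the Gaussian linear model from the simulations of Wen et al. (2025), used as a working model.

*Example* 2 (*Errors of finite smoothness*). Let $\mu$ have range $[0,1]$, and let $\beta\ge1$ be an integer. Suppose that $G_0$ is the sum of a function with Lipschitz $\beta$th derivative and a nonzero finite linear combination of truncated powers $(u-u_j)_+^\beta$ with distinct knots. Then

$$
d_k^2\asymp k^{-2\beta-1},\qquad R_{n,m}(G)\asymp n^{-(2\beta+1)/(2\beta+2)}.
$$

The rate is $n^{-3/4}$ for uniform or exponential errors and $n^{-5/6}$ for Laplace errors.

*Example* 3 (*Gaussian errors*). If $\mu$ has range $[0,1]$ and $G_0$ is standard normal, then $R_{n,m}(G)\asymp\log n/(n\log\log n)$.

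## Supplementary material

### S1. *Proof of Theorem 1*

We use the following case of the restricted invertibility theorem of Spielman & Srivastava (2012).

**(RI)** If $A$ is an $M\times M$ matrix with $0\preceq A\preceq I$, and $s\le{\rm tr}(A)/4$ is a positive integer, then some $s\times s$ principal submatrix of $A$ has all its eigenvalues at least ${\rm tr}(A)/(4M)$.

**Lemma S1.** *Let $r\ge1$ be an integer with $d_{64r}^2>64r/n$. There are distinct points $x_1,\ldots,x_r$ and a random bounded interval $J$, with finitely many possible values, such that $h_l=G(J\mid x_l)$ satisfies*

$$
\sum_lh_l\le4,\qquad E(hh^{\rm T})\succeq(r/n)I.
$$

*Proof.* Choose $P_X$ under which the squared $64r$-dimensional width of $\mathcal G$ exceeds $64r/n$. The class is totally bounded, because $\|G(y\mid\cdot)-G(y'\mid\cdot)\|_2^2\le|EG(y\mid X)-EG(y'\mid X)|$. The strict inequality therefore persists for a finite subfamily $\{G(y_i\mid\cdot)\}$. The width of a finite family is continuous in its Gram matrix, so we may also take $P_X$ to be uniform on a list $x_1,\ldots,x_M$, with repetitions allowed.

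We follow the optimal design argument of Kiefer & Wolfowitz (1960). Put $u_i=M^{-1/2}\{G(y_i\mid x_l)\}_{l\le M}$ and $K=\sum_i\pi_iu_iu_i^{\rm T}$, where the probability vector $\pi$ maximizes $\log\det(K+I/n)$. Let $A=K(K+I/n)^{-1}$ and $D={\rm tr}(A)$. The first-order condition is

$$
u_i^{\rm T}(K+I/n)^{-1}u_i\le D\quad\text{for all }i.
$$

At most $2D$ eigenvalues of $K$ exceed $1/n$, and each $u_i$ is within squared distance $2D/n$ of the span of their eigenvectors. Hence $D>32r$.

Since $K\succeq A/n$, (RI) selects $8r$ points on which $g_i=\{G(y_i\mid x_l)\}_l$ satisfies $\sum_i\pi_ig_ig_i^{\rm T}\succeq(8r/n)I$. Invertibility forces these points to be distinct.

Group the indices $i$ by the value of $\lfloor1^{\rm T}g_i/4\rfloor$, giving at most $2r+1$ groups. Let $y_{i'}$ be the smallest threshold in the group of $i$. Draw $i$ from $\pi$ and set $J=(y_{i'},y_i]$. Then $h=g_i-g_{i'}$ is nonnegative with sum at most 4.

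If $a$ is orthogonal to all the $g_{i'}$, then $E(a^{\rm T}h)^2\ge(8r/n)|a|^2$. Such vectors form a space of dimension at least $4r$. By the Courant–Fischer theorem, $E(hh^{\rm T})\succeq(8r/n)\Pi$ for some orthogonal projection $\Pi$ of rank $4r$. Applying (RI) to $\Pi$ gives $r$ coordinates on which its submatrix is at least $I/8$. Keep these coordinates. ∎

Let $r=\min\{\lfloor(k_n-1)/64\rfloor,\lfloor n^{1/3}\rfloor\}$. Fix $\hat F$ and put $\varrho=18^2\sup_{P,\phi\in\Phi}\mathcal E(\hat F;P,\phi)$, which is nonnegative because $0\in\Phi$. By homogeneity, $\varrho$ bounds the excess for every $\phi\in18\Phi$. It suffices to show that $r\le C(n\varrho+1)$. We may assume that $\varrho<\infty$ and $r\ge49$. Since $64r<k_n$, Lemma S1 applies.

*Step 1: a prior.* Choose distinct points $y_{l,s}$ $(l\le r,\ s=\pm1)$ and a point $y_0$ with $y_{l,-1}<y_0<y_{l,1}$ for all $l$. Take them to the right of every value of $J$ and outside the atoms of all the $G(\cdot\mid x_l)$. Put $B_l=\{y_{l,-1},y_{l,1}\}$, $\delta^2=r/(100n)$ and $w=1/100$.

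Independently draw a probability vector $p$ uniformly from the simplex, uniform signs $\omega_1,\ldots,\omega_r$, and $\tau$ from the density $f(\tau)=w^{-1}\cos^2\{\pi\tau/(2w)\}$ on $[-w,w]$. Define $P$ by

$$
{\rm pr}(X=x_l,\ Y=y_{l,s})=p_l\{1+s(\tau-\delta\omega_l)\}/2.
$$

Expectations now include the prior. Let $n_l$ and $N_l$ be the labelled and pooled counts of $x_l$. The posterior mean of $p_l$ is $\hat p_l=(N_l+1)/(N+r)$. Set

$$
e_l=\hat F(B_l)-\hat p_l,\qquad D_l=\hat F(B_l)-n_l/n,\qquad \xi_l=e_l-D_l=n_l/n-\hat p_l.
$$

Let $\sigma_l^2={\rm var}(\omega_l\mid\text{data},p,\tau)\le1$, where the data include any auxiliary randomization. For random vectors, define the seminorm $\|a\|_*^2=nE\sum_l\sigma_l^2a_l^2$.

*Step 2: matching (1) makes $e$ small.* Fix a value of $J$, and let $\phi=1_J+\sum_lh_l1_{B_l}$. Its variation is at most $2+4\sum_lh_l\le18$. Also $\phi(Y)=G\phi(X)$, so $v_P(\phi,\phi)=(n/N){\rm var}_p(h)$.

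The Bayes risk for estimating $h^{\rm T}p$ under the uniform Dirichlet prior is $E\{{\rm var}_p(h)\}/(N+r)$, and $E\{{\rm var}_p(h)\}\le4/r$. Subtracting this Bayes risk and using $N\ge2n$, we obtain

$$
nE\{\hat F(J)+h^{\rm T}e\}^2\le\varrho+n\Big(\frac1N-\frac1{N+r}\Big)\frac4r\le\varrho+\frac1n.
$$

Since $F(J)=0$ and $v_P(1_J,0)=0$, we also have $nE\{\hat F(J)^2\}\le\varrho$. Thus $nE(h^{\rm T}e)^2\le4\varrho+2/n$. Averaging over $J$ and applying Lemma S1 gives

$$
\|e\|_*^2\le nE|e|^2\le(4n\varrho+2)/r.\tag{S1}
$$

*Step 3: matching the empirical distribution makes $D$ small.* Let $\phi_\omega={\rm sign}(\cdot-y_0)+\delta\sum_l\omega_l1_{B_l}$. Its variation is $2+4r\delta\le2.4$, since $r^3\le n$. Under $P$, its conditional mean given $X$ is $\tau$.

Put $Z=(\hat F-\hat F_{\rm ecdf})\phi_\omega$ and $\eta_i=\phi_\omega(Y_i)-\tau$. Comparison with $v_P(\phi_\omega,0)$ gives

$$
nE(Z^2)\le\varrho-2E\Big(Z\sum_i\eta_i\Big).
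$$

If $X_i=x_{l_i}$, the conditional variance of $\eta_i$ is $v_i=a(\tau)+2\tau\delta\omega_{l_i}\ge0.98$, where $a(\tau)=1-\tau^2-\delta^2$. The score for $\tau$ is $S=\sum_i\eta_i/v_i$, and

$$
\sum_i\eta_i=a(\tau)S+2\tau\delta\sum_i\omega_{l_i}\eta_i/v_i.
$$

The last term has $L_2$ norm at most $0.021\delta n^{1/2}$.

For the first term we integrate by parts, as in the van Trees inequality (Gill & Levit, 1995). This is legitimate because the observations take finitely many values, $Z$ is a function of the data and $\omega$, and $f(\pm w)=0$. It gives $E(ZaS)=-E\{Z(fa)'/f\}$. The $L_2$ norm of $(fa)'/f$ is at most $\pi/w+2w<315$.

Hence $z=\{nE(Z^2)\}^{1/2}$ satisfies $z^2\le\varrho+2\kappa z$, where $\kappa=315n^{-1/2}+0.021\delta$. It follows that $z\le\varrho^{1/2}+2\kappa$.

Given the data, $p$ and $\tau$, the $\omega_l$ are independent, and $Z$ equals a constant plus $\delta\sum_l\omega_lD_l$. Therefore $z\ge\delta\|D\|_*$, and

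$$
\|D\|_*\le10(n\varrho/r)^{1/2}+6300r^{-1/2}+0.042.\tag{S2}
$$

*Step 4: $\xi$ is not small.* Condition on the covariates, $p$ and $\tau$. Let $L_\pm$ be the mass functions of the responses in cell $l$ when $\omega_l=\pm1$. The Hellinger affinity for one response is

$$
\tfrac12\sum_{s=\pm1}\{(1+s\tau)^2-\delta^2\}^{1/2}\ge1-\delta^2/(1-\tau^2).
$$

By the Cauchy–Schwarz inequality, the conditional mean of $\sigma_l^2$ is

$$
\sum\frac{2L_+L_-}{L_++L_-}\ge\Big\{\sum(L_+L_-)^{1/2}\Big\}^2\ge1-3\delta^2n_l.
$$

Write $\xi_l$ in terms of the labelled and unlabelled counts, which are independent given $p$. The coefficient of $n_l$ is at least $1/(2n)$, so

$$
nE|\xi|^2\ge\tfrac14(1-E|p|^2)=\tfrac14\{1-2/(r+1)\}\ge0.24.
$$

Since $\xi_l=E(n_l/n-p_l\mid\text{data})$, Jensen's inequality gives $E(\xi_l^4)\le E(3p_l^2/n^2+p_l/n^3)\le7/(nr)^2$. Also $E(n_l^2)\le3n^2/r^2$. Hence $n\sum_lE(\xi_l^2n_l)\le5n/r$, and

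$$
\|\xi\|_*^2\ge0.24-15\delta^2n/r=0.09.
$$

Substituting (S1) and (S2) into $0.3\le\|e\|_*+\|D\|_*$ yields $r^{1/2}/4\le12(n\varrho)^{1/2}+6302$, as required. ∎

### S2. *Proof of (2)*

List the $N$ units in random order, and imagine the missing responses to have been drawn. Given the list, the labelled set $\mathcal S$ is a simple random sample of size $n$. For $a\in\mathbb R^N$, let $\bar a$ be its mean and $\|a\|^2=\sum_i(a_i-\bar a)^2/(N-1)$. Write $\langle\cdot,\cdot\rangle$ for the associated bilinear form.

*Construction.* Let $k=\bar k_n$, so that $d_{2^jk}^2\le4^{-j}k/n$. For each $j\ge0$, choose measurably a best approximating space of dimension at most $2^jk$ for $\mathcal G$ under the pooled empirical law. Centre these spaces and take their cumulative sums. This gives nested subspaces of $1^\perp$ of dimension at most $2^{j+1}k$, which we take to equal $1^\perp$ once $2^jk\ge N$.

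Let $H_j$ be the orthogonal projections onto these spaces, with $H_{-1}=0$, and put

$$
A=\sum_{j\ge0}2^{-3j/2}(H_j-H_{j-1}),\qquad B_{ij}=(N-2)\Big(A_{ij}+\frac{A_{jj}}{N-1}\Big)\quad(i\ne j).
$$

Then $0\preceq A\preceq I$, $A1=0$, ${\rm tr}(A)\le7k$ and $\sum_{i:i\ne j}B_{ij}=0$. With $y_j=\phi(Y_j)$, define

$$
\hat F_{\rm lin}\phi=\frac1n\sum_{j\in\mathcal S}\Big(1-\frac1{n-1}\sum_{i\in\mathcal S\setminus\{j\}}B_{ij}\Big)y_j.
$$

Diagonal terms are omitted, as in higher-order influence function estimators (Robins et al., 2008). The column sums of $B$ vanish, so the conditional mean is $\bar y$ and the estimator is unbiased.

*Variance decomposition.* Put $c_i=NA_{ii}y_i/(N-1)$, $b=Ay-c+\bar c1$ and

$$
s_{ij}=(B_{ij}y_j+B_{ji}y_i-b_i-b_j)/2\quad(i\ne j).
$$

Direct summation gives $\sum_ib_i=0$ and $\sum_{j:j\ne i}B_{ij}y_j=(N-2)b_i$. Thus $s$ has zero row sums and is orthogonal to the array $(b_i+b_j)$. Its mean square $\varsigma^2$ is therefore at most that of $B$. The off-diagonal columns of $B$ are the centred off-diagonal columns of $(N-2)A$, so $\varsigma^2\le{\rm tr}(A^2)\le7k$.

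The estimator is the sample mean of $y-b$ minus the average of $s_{ij}$ over sampled pairs. The zero row sums make these two terms uncorrelated. For distinct random indices $i,j,i',j'$, they also give

$$
E(s_{ij}s_{ij'})=-\frac{\varsigma^2}{N-2},\qquad E(s_{ij}s_{i'j'})=\frac{2\varsigma^2}{(N-2)(N-3)}.
$$

The variance of the pair average is consequently

$$
\frac{2\varsigma^2}{n(n-1)}\Big\{1-\frac{2(n-2)}{N-2}+\frac{(n-2)(n-3)}{(N-2)(N-3)}\Big\}\le\frac{14k}{n(n-1)}.
$$

Adding the variance of $\bar y$, we obtain

$$
n\,{\rm var}(\hat F_{\rm lin}\phi)\le(1-\gamma){\rm var}\{\phi(Y)\}+\gamma E\|y-b\|^2+Ck/n.\tag{S3}
$$

*Comparison with $\psi$.* Let $h_i=G\psi(X_i)$. The entries of $y-h$ are bounded by 2, and $\sum_i|c_i|+\sum_ic_i^2\le Ck$. Hence

$$
\begin{aligned}
\|y-b\|^2&=\|y-Ay\|^2+2\langle y-h,c\rangle+2\langle h-Ay,c\rangle+\|c\|^2\\
&\le\|y-Ay\|^2+\|h-Ay\|^2+Ck/N.
\end{aligned}
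$$

For real $u,v$ and $0<a\le1$,

$$
(u-au)^2+(v-au)^2-(u-v)^2=2(1-a)u(v-au)\le(1-a)v^2/(2a).
$$

Applying this in an eigenbasis of $A$ on $1^\perp$ gives

$$
\|y-b\|^2\le\|y-h\|^2+\sum_{j\ge1}2^{3j/2}\|(H_j-H_{j-1})h\|^2+Ck/N.
$$

Up to a constant, $\psi$ is a signed mixture, of total mass at most one, of indicators of lower half-lines. Therefore $\|(I-H_{j-1})h\|^2\le C4^{-j}k/n$, and the series is at most $Ck/n$. Finally, $E\|y-h\|^2={\rm var}\{\phi(Y)-G\psi(X)\}$. Substitution in (S3) proves (2). ∎

### S3. *Proofs of (3) and Proposition 1*

**Lemma S2.** *Let $g_1,\ldots,g_n$ be uniformly bounded functions, with $g_t$ determined by the first $t-1$ labelled pairs and auxiliary randomization. Put $\bar g=n^{-1}\sum_tg_t$. Then*

$$
T=\frac1n\sum_{t=1}^n\{\phi(Y_t)-\gamma g_t(X_t)\}+\frac\gamma m\sum_{j>n}\bar g(X_j)
$$

*is unbiased for $F\phi$, and*

$$
n\,{\rm var}(T)\le(1-\gamma){\rm var}\{\phi(Y)\}+\frac\gamma n\sum_tE\,{\rm var}_P\{\phi(Y)-g_t(X)\},
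$$

*where ${\rm var}_P$ holds $g_t$ fixed.*

*Proof.* Centring each $g_t$ under $P_X$ leaves $T$ unchanged. The first average minus $F\phi$ is then a sum of martingale differences, and the second term has mean zero given the labelled data and the randomization. Thus

$$
n\,{\rm var}(T)=n^{-1}\sum_tE\,{\rm var}_P(\phi-\gamma g_t)+\gamma(1-\gamma)E\,{\rm var}_P(\bar g).
$$

Now use convexity of the variance and the identity

$$
{\rm var}(\phi-\gamma g)+\gamma(1-\gamma){\rm var}(g)=(1-\gamma){\rm var}(\phi)+\gamma\,{\rm var}(\phi-g).\qquad∎
$$

*Proof of Proposition 1.* Split the labelled observations into consecutive pairs. For $\lambda\in[0,1]$, let $\ell_s(\lambda)$ be the squared difference between the two values of $\phi(Y)-\lambda G\phi(X)$ in pair $s$. Its mean is $2\,{\rm var}(\phi-\lambda G\phi)$. The difference is at most 4 in absolute value, so $\exp(-\ell_s/32)$ is concave.

Exponentially weighted averaging of $\lambda=0$ and $\lambda=1$ therefore gives predictable $\lambda_s$ whose cumulative loss exceeds that of either value by at most $32\log2$ (Cesa-Bianchi & Lugosi, 2006, §3.3). Apply Lemma S2 with $g_t=\lambda_sG\phi$ on pair $s$. An unpaired last observation costs at most 4, and $32\log2+4<27$. ∎

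*Proof of (3).* We construct conditional distributions $Q_t(\cdot\mid x)$ from the past such that, for all $\phi,\psi\in\Phi$,

$$
\sum_{t=1}^nE\{\phi(Y_t)-Q_t\phi(X_t)\}^2\le nE\{\phi(Y)-G\psi(X)\}^2+Cn^{1/3}.\tag{S4}
$$

Taking $g_t=Q_t\phi$ in Lemma S2 then defines a signed measure $\hat F_{\rm seq}$. To deduce (3), apply (S4) to $\phi/3$ and $(\psi+c_0)/3$, where $c_0=E\{\phi(Y)-G\psi(X)\}\in[-2,2]$.

Set $Q_1=G$, and divide the remaining indices into blocks $L<t\le\min(2L,n)$ for $L=1,2,4,\ldots$. It suffices to bound the excess loss on each block by $CL^{1/3}$. Sums over time below run over one block.

*Step 1: reduction to ranks.* Draw $W_i$ from $G(\cdot\mid X_i)$, and break all ties with independent uniform variables. Let $Y_{(i)}$ and $W_{(i)}$ be the order statistics of the first $L$ values. Let $r_t$ be the larger of 1 and the number of $Y_1,\ldots,Y_L$ below $Y_t$. Define $r_t'$ in the same way from the $W_i$. Let the probability vector $\rho_t$ be the law of $r'_t$ given $X_t$ and the first $L$ records.

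The forecast $Q_t$ will put masses $q_t=(q_{ti})$ on the $Y_{(i)}$, with $q_t$ determined by $\rho_t$ and the past. The vectors $a_i=\phi(Y_{(i)})$ and $b_i=\psi(W_{(i)})$ lie in

$$
\mathcal K=\Big\{a\in[-1,1]^L:\sum_i|a_{i+1}-a_i|\le1\Big\}.
$$

Among the $L+1$ ordered values, the position of $Y_t$ is uniform and $Y_{(r_t)}$ is its neighbour. Hence $E|\phi(Y_t)-a_{r_t}|\le2/L$. The same argument and Jensen's inequality give $E|G\psi(X_t)-\rho_t^{\rm T}b|\le2/L$.

For $\zeta=(a,b)$, put

$$
u_{\zeta,t}=\rho_t^{\rm T}b-q_t^{\rm T}a,\qquad z_{\zeta,t}(i)=(a_i-q_t^{\rm T}a)u_{\zeta,t}.
$$

The excess loss on the block is then at most

$$
C+E\sum_t\{2z_{\zeta,t}(r_t)-u_{\zeta,t}^2\}.\tag{S5}
$$

*Step 2: the forecast.* We combine defensive forecasting (Vovk et al., 2005; Chernov & Vovk, 2009) with chaining, which Rakhlin & Sridharan (2014) used for online regression.

Monotone functions into $[0,1]$ have $\epsilon$-entropy at most $C/\epsilon$ in $L_4$ of any probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5). Equip both coordinates of $\mathcal K^2$ with the norm $(L^{-1}\sum_ia_i^4)^{1/4}$. There are then nets $\mathcal N_j\subset\mathcal K^2$ of radius $\epsilon_j=2^{-j}L^{-1/3}$ with $\log|\mathcal N_j|\le C2^jL^{1/3}$. Let $j$ run from 0 to the first $j_*$ with $\epsilon_{j_*}\le L^{-2}$.

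Define a finite family of tests $f$ as follows. At level 0, take $f_t=z_{\zeta,t}/16$ for $\zeta\in\mathcal N_0$. At level $j\ge1$, take $f_t=2^{3j/2}(z_{\zeta,t}-z_{\zeta',t})$ for $(\zeta,\zeta')\in\mathcal N_j\times\mathcal N_{j-1}$. Give the tests at level $j$ equal weights $w_f$ summing to $2^{-j-1}$.

Each test satisfies $\sum_iq_{ti}f_t(i)=0$. Put

$$
\tilde f_t(i)=f_t(i)-\tfrac12f_t(i)^2-\tfrac12\sum_{i'}q_{ti'}f_t(i')^2.
$$

As in Bercu & Touati (2008), the inequality $\exp(x-x^2/2)\le1+x+x^2/2$ gives $\sum_iq_{ti}\exp\tilde f_t(i)\le1$.

With $\mathbf e_i$ denoting the $i$th unit vector, define

$$
M_t=\sum_fw_f\exp\Big\{\sum_{s\le t}\tilde f_s(r_s)\Big\}+\frac1L\Big\{\Big|\sum_{s\le t}(\mathbf e_{r_s}-q_s)\Big|^2+2L-t\Big\}.
$$

Initially $M_L\le2$. Let $\Delta_i(q)$ be the increment of $M$ when $q_t=q$ and $r_t=i$. It is continuous in $q$, and $\sum_iq_i\Delta_i(q)\le0$.

By Brouwer's theorem, the map $q\mapsto\{q+\Delta^+(q)\}/\{1+\sum_i\Delta_i^+(q)\}$ has a fixed point in the simplex. At this point $\Delta^+=q\sum_i\Delta_i^+$. If the sum were positive, we would have $\sum_iq_i\Delta_i>0$. Hence every $\Delta_i(q)\le0$.

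Take $q_t$ to be the lexicographically smallest $q$ with all $\Delta_i(q)\le0$, which is a measurable choice. Then $M_t\le2$ throughout the block. Consequently, for every test at level $j$,

$$
\sum_t\tilde f_t(r_t)\le C2^jL^{1/3},\qquad\Big|\sum_t(\mathbf e_{r_t}-q_t)\Big|^2\le2L.\tag{S6}
$$

*Step 3: chaining.* Let $\Lambda=1+L^{-1/2}(|\sum_t\mathbf e_{r_t}|+|\sum_t\rho_t|)$. Exchangeability gives ${\rm pr}(r_s=r_t)=2/(L+1)$ for $s\ne t$, so $E|\sum_t\mathbf e_{r_t}|^2\le3L$. By Jensen's inequality, the same bound holds for $\sum_t\rho_t$. Thus $E(\Lambda)\le C$. Moreover, (S6) gives $|\sum_tq_t|\le2\Lambda L^{1/2}$.

Suppose that $\zeta=(a,b)$ and $\zeta'=(a',b')$ are within distance $\epsilon$. Both factors of $z$ are bounded by 2. Each of the quantities

$$
(u_{\zeta,t}-u_{\zeta',t})^2,\qquad(z_{\zeta,t}-z_{\zeta',t})^2(r_t),\qquad\sum_iq_{ti}(z_{\zeta,t}-z_{\zeta',t})^2(i)
$$

is therefore at most $C\{(\mathbf e_{r_t}+q_t)^{\rm T}(a-a')^2+\rho_t^{\rm T}(b-b')^2\}$, with squares taken coordinatewise. By the Cauchy–Schwarz inequality, each has sum over $t$ at most $C\Lambda L\epsilon^2$.

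Let $\zeta_j\in\mathcal N_j$ be nearest to $\zeta$. For $j\ge1$, (S6) gives

$$
\sum_t(z_{\zeta_j,t}-z_{\zeta_{j-1},t})(r_t)\le C2^{3j/2}\Lambda L\epsilon_j^2+C2^{-j/2}L^{1/3}\le C\Lambda2^{-j/2}L^{1/3}.
$$

At level 0, (S6) and $z^2\le4u^2$ give

$$
2\sum_tz_{\zeta_0,t}(r_t)\le\tfrac12\sum_tu_{\zeta_0,t}^2+CL^{1/3}\le\sum_tu_{\zeta,t}^2+C\Lambda L^{1/3}.
$$

The coordinates of $\zeta-\zeta_{j_*}$ are at most $L^{1/4}\epsilon_{j_*}\le1/L$ in absolute value, so the last approximation costs at most $C$. Summing over levels and taking expectations bounds (S5) by $CL^{1/3}$. ∎

### S4. *Proof of Theorem 3*

Put $U=\phi(Y)$ and $V=G\phi(X)$, whose variances are at most one. The normalized variance of the mixture is $(1-\gamma){\rm var}(U)+\gamma\,{\rm var}(U-\lambda V)$. By the Cauchy–Schwarz inequality,

$$
{\rm var}(U-\lambda V)-{\rm var}(U)\le(1+\lambda)^2-1,
$$

$$
{\rm var}(U-\lambda V)-{\rm var}(U-V)\le\sup_{s\ge0}\{2(1-\lambda)s-(1-\lambda^2)s^2\}=\frac{1-\lambda}{1+\lambda}.
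$$

Both bounds equal $2^{2/3}-1$ at $\lambda=2^{1/3}-1$.

Conversely, let $\hat F$ have worst-case excess $\varrho\le1$. Take $X$ uniform on $x_1,\ldots,x_k$, with the $\mu(x_l)$ distinct. Put $Y=y_l$ when $X=x_l$, where the $y_l$ have independent uniform priors on $[0,1]$. Let $O$ be the set of indices seen in the labelled sample, so that $|O|\le n$.

A finite signed measure has countably many atoms, so $\hat F\{y_l\}=0$ almost surely for $l\notin O$. Put $W=\sum_{l\in O}\hat F\{y_l\}$ and $W'=\sum_{l\in O}\hat F\{\mu(x_l)\}$. Taking $\phi$ to be the indicator of $\{y_1,\ldots,y_k\}$ gives $nE(W-1)^2\le\varrho$.

Next let $|b|\le1$ and let $\omega_l$ be independent uniform signs. Let $\phi$ equal $\omega_l$ at $y_l$, $b\omega_l$ at $\mu(x_l)$, and zero elsewhere. The normalized squared error, averaged over the signs, is

$$
n\sum_l[\hat F\{y_l\}+b\hat F\{\mu(x_l)\}-1/k]^2\ge(W+bW'-|O|/k)^2.
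$$

For $b=-1$, use $v_P(\phi,0)\le1$. For $b=\beta\in(0,1)$, use $v_P(\phi,\phi)\le1-\gamma+(1-\beta)^2$. Eliminating $W'$ by the triangle inequality in $L_2$ gives

$$
(1+\beta)\{1-(\varrho/n)^{1/2}-n/k\}\le\beta(\varrho+1)^{1/2}+\{\varrho+1-\gamma+(1-\beta)^2\}^{1/2}.
$$

Let $k\to\infty$, and then $n\to\infty$ with $\gamma\to1$. Every limit point $\varrho_*$ of $\varrho$ satisfies

$$
1+\beta\le\beta(\varrho_*+1)^{1/2}+\{\varrho_*+(1-\beta)^2\}^{1/2}.
$$

For $\beta=2^{-1/3}$, equality holds at $\varrho_*=2^{2/3}-1$, and the right-hand side is strictly increasing in $\varrho_*$. ∎

### S5. *Widths in Examples 1–3*

Suppose that $f_1,\ldots,f_{2k}$ lie in the absolutely convex hull of $\mathcal G$, and that the square matrix $\{f_i(x_l)\}$ has least singular value $s$. The squared Euclidean distances of its rows from any $k$-dimensional space sum to at least $ks^2$. Taking $P_X$ uniform on the $x_l$ gives

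$$
d_k^2\ge s^2/(4k).\tag{S7}
$$

*Example* 1. Choose the $\mu(x_l)$ distinct in the first case and far apart in the second. For suitable disjoint intervals $J_i$, the functions $f_i=G(J_i\mid\cdot)/2$ give a matrix arbitrarily close to $I/2$. Thus $d_k^2\ge1/(16k)$, and Corollary 1 applies.

*Example* 2. Given $P_X$, partition $[0,1]$ into $O(k)$ singletons and open intervals, each interval having length and $\mu(X)$-probability at most $1/k$. Piecewise polynomials of degree $\beta$ in $\mu(x)$ approximate $G(y\mid\cdot)$ with error $O(k^{-\beta-1})$, except on the boundedly many intervals containing a knot. There the error is $O(k^{-\beta})$. Hence $d_k^2\le Ck^{-2\beta-1}$.

For the reverse inequality, let $\epsilon=c/k$ with $c$ small, and choose $\mu(x_l)=l(\beta+2)\epsilon$. For a knot $u_1$ with nonzero coefficient, put

$$
f_i(x)=2^{-\beta-1}\sum_{j=0}^{\beta+1}(-1)^j\binom{\beta+1}{j}G\{u_1+\mu(x_i)+(1-j)\epsilon\mid x\}.
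$$

The truncated power at $u_1$ contributes a fixed nonzero multiple of $\epsilon^\beta I$ to the matrix. The other knots contribute zero. The smooth part has entries $O(\epsilon^{\beta+1})$, and hence operator norm $O(c\epsilon^\beta)$. For small $c$, (S7) gives the matching lower bound, and Corollary 1 applies.

*Example* 3. Fourier inversion gives $\sup|G_0^{(k)}|\le(k!)^{1/2}$. Taylor's theorem then gives $d_k\le(k!)^{-1/2}$, so $\bar k_n\le C\log n/\log\log n$.

Now take $y_i=i/(2k)$ and $\mu(x_l)=l/(2k)$. Up to diagonal factors bounded above and below, $[G_0'\{y_i-\mu(x_l)\}]$ is a Vandermonde matrix with nodes $\exp\{l/(4k^2)\}$. These lie in $[1,2]$ and are separated by at least $1/(4k^2)$. Lagrange interpolation bounds the least singular value below by $(2k)^{-Ck}$.

The functions $f_i=G\{(y_i,y_i+\epsilon]\mid\cdot\}/2$ give $\epsilon/2$ times this matrix, with entrywise error $O(\epsilon^2)$. Taking $\epsilon=(2k)^{-C'k}$ with $C'$ large, (S7) yields $d_k\ge(2k)^{-C''k}$. Hence $k_n\ge c\log n/\log\log n$, and Theorems 1 and 2 give the stated rate. ∎

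## References

Angelopoulos, A. N., Duchi, J. C. & Zrnic, T. (2023). PPI++: efficient prediction-powered inference. *arXiv:* 2311.01453.

Bercu, B. & Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Prob.* **18**, 1848–69.

Bickel, P. J. & Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–53.

Cesa-Bianchi, N. & Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Chernov, A. & Vovk, V. (2009). Prediction with expert evaluators' advice. *arXiv:* 0902.4127.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. & Wieder, U. (2022). Omnipredictors. In *Proc. 13th Innov. Theor. Comp. Sci. Conf.*

Kiefer, J. & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Can. J. Math.* **12**, 363–6.

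Kim, I., Wasserman, L., Balakrishnan, S. & Neykov, M. (2024). Semi-supervised U-statistics. *arXiv:* 2402.18921.

Liu, J., Luo, H. & Ratliff, L. J. (2026). Omniprediction for all mixable proper losses and beyond. *arXiv:* 2610.41023.

Mani, P., Xu, P., Lipton, Z. C. & Oberst, M. (2025). No free lunch: non-asymptotic analysis of prediction-powered inference. *arXiv:* 2505.20178.

Rakhlin, A. & Sridharan, K. (2014). Online non-parametric regression. In *Proc. 27th Conf. Learn. Theory*.

Rao, J. N. K., Kovar, J. G. & Mantel, H. J. (1990). On estimating distribution functions and quantiles from survey data using auxiliary information. *Biometrika* **77**, 365–75.

Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Spielman, D. A. & Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**, 83–91.

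van der Laan, L. & van der Laan, M. (2026). Calibeating prediction-powered inference. *arXiv:* 2604.21260.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Vovk, V., Takemura, A. & Shafer, G. (2005). Defensive forecasting. In *Proc. 10th Int. Workshop Artif. Intel. Statist.*

Wen, M., Jia, Y., Ren, H., Wang, Z. & Zou, C. (2025). Semi-supervised distribution learning. *Biometrika* **112**, asae056.

Xu, Z., Witten, D. & Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. *arXiv:* 2502.17741.
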